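# Sharp Worst-Case Errors of the Crank–Nicolson Path Loss for Entropic Wasserstein Gradient Flows on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein gradient flow can be computed by fitting a whole sequence of transport maps at once, so that the particles nearly obey the Crank–Nicolson rule. This is the physical-time loss of the GenWGP method of Liu and Zhou. The rule is formally of second order. We determine how much accuracy a vanishing loss guarantees.

We treat linear diffusion on the $d$-dimensional torus, with smooth potentials, a smooth positive initial density and a fixed horizon. The maps are arbitrary smooth diffeomorphisms whose densities have fixed upper and lower bounds and whose scores are bounded by a sufficiently large $M$. For $d\ge2$ and fixed $M$, the worst-case Wasserstein error has exact order $\Delta t^{4/3}$, and the worst-case particle error does not tend to zero. Our upper and lower bounds match jointly in $\Delta t$ and $M$. For $d\ge 2$, convergence is guaranteed in Kullback–Leibler divergence exactly when $M=o(\Delta t^{-1/2})$, and in Wasserstein distance exactly when $M=o(\Delta t^{-2/3})$. With scores of order $\Delta t^{-2/3}$, every smooth positive path of densities from the initial datum can be approximated with arbitrarily small loss. In one dimension the loss guarantees second order. The results concern the loss itself, not a particular architecture or optimizer.

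## 1. Introduction

Many diffusive particle systems relax by decreasing a free energy

$$
\mathcal F(\rho)=\int_\Omega(\rho\log\rho+V\rho)\,dx+\frac12\int_{\Omega\times\Omega}W(x-y)\rho(x)\rho(y)\,dx\,dy .
$$

The three terms describe diffusion, confinement and interaction. The **Wasserstein gradient flow** of $\mathcal F$ is the McKean–Vlasov equation

$$
\partial_t\widehat p_t=-\nabla\cdot(\widehat p_t\,\mathcal V[\widehat p_t]),\qquad \widehat p_0=\rho_0,\qquad \mathcal V[p]=-\nabla(\log p+V+W*p). \tag{1}
$$

Lagrangian methods write the solution as a pushforward of $\rho_0$ and ask each particle to move with the velocity $\mathcal V$ of the density that the particles generate. The **GenWGP** method of Liu and Zhou [10] does this with one normalizing flow, whose layers are the time steps. Its physical-time version minimizes the mean square Crank–Nicolson residual of the particles.

Two estimates support that version. Theorem 1 of [10] bounds the Kullback–Leibler (KL) error by the *continuous-time* loss, under assumptions that include two-sided bounds on the generated density $p$ and a bound on its score $\nabla\log p$. Theorem 2 of [10] bounds the particle error by a sampling error, a residual and $O(\Delta t^2)$. In that residual, the velocity is evaluated at the *exact* density. Neither estimate involves the quantity minimized in training. We ask how far they extend to that quantity.

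A simple picture shows the obstacle. Take the heat equation with uniform $\rho_0$, so that the true particles stand still. Add to $\log p$ a very fine sawtooth with slopes $\pm1$. The density hardly changes, but half of the particles are now told to move left and half to move right. On a line they cannot pass each other. In the plane a diffeomorphism can interleave the two families, apart from a small amount of mass. A loss that inspects the velocity only at grid times accepts this motion.

**Main contributions.** We work on the torus with smooth data. The worst case is taken over smooth flows with two-sided density bounds and score at most $M$, as the loss tends to zero.

1. **The exact worst-case density error.** For $d\ge2$, large $M$ and small $\Delta t$, we determine the Wasserstein and KL errors up to constant factors (Theorems 1 and 2). For fixed $M$ both have order $\Delta t^{4/3}$. Second-order accuracy would give $\Delta t^2$ and $\Delta t^4$.

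2. **No control of particles.** In the same setting the worst-case particle error is bounded below by a constant. Thus the training loss cannot replace the residual in Theorem 2 of [10].

3. **Arbitrary paths at the critical score size.** For $d\ge2$, scores of order $\Delta t^{-2/3}$ suffice to imitate any smooth positive path starting at $\rho_0$ (Theorem 3). This exponent cannot be improved.

The lower bounds hold for every choice of smooth $V$, $W$ and smooth positive $\rho_0$.

**Related work.**

*Self-consistency losses.* KL bounds in terms of a continuous-time velocity residual were proved by Boffi and Vanden-Eijnden [1] and by Shen and Wang [15], and extended to nonlinear diffusion in [10]. For diffusion models and flow matching, Y. Zhou [17] shows that a small velocity estimation error need not give Wasserstein convergence. There the target velocity is prescribed. Here it depends on the generated density, and our examples exploit this dependence.

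*Lagrangian time discretizations.* The closest positive result is due to Chu and Jacobs [6]. They prove second-order convergence of the Lagrangian trapezoidal scheme for energies with a sufficiently smooth lift to $L^2(\rho_0)$, and first-order convergence for differentiable semiconvex lifts. The entropy satisfies neither hypothesis. Another Lagrangian Crank–Nicolson scheme appears in [5], and the loss of convexity in several dimensions is discussed in [4]. The closest negative result is due to Xu and Li [16], who show that exact forward Euler steps can lose regularity and break down. Our flows are smooth at every step, and they are near-minimizers of the loss. We know of no earlier lower bound for this loss.

*Oscillations and rearrangements.* We borrow random particle paths from Brenier's generalized flows [2], the rearrangement theorem from Brenier and Gangbo [3], and lamination from the theory of gradient Young measures [9]. The weak damping of high frequencies by the Crank–Nicolson rule is classical [14]. Our Wasserstein threshold corresponds to particle increments of size $\Delta t^{1/3}$. It comes from a cubic remainder, as does Onsager's exponent in [7].

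Section 2 fixes the setting, and Section 3 states the error bounds. Section 4 reduces the construction of flows with small loss to an estimate on densities. Section 5 gives the examples, and Section 6 concludes. The remaining proofs are in the appendix.

## 2. Background and Preliminaries

### 2.1 The gradient flow

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to mass one. Put $Q=[0,2\pi)^d$. We write $\bar x\in\Omega$ for the class of $x\in\mathbb R^d$, and $\mathbf n_1,\dots,\mathbf n_d$ for the standard basis. The flux and the right side of (1) are

$$
j[p]=p\,\mathcal V[p],\qquad \mathcal L(p)=-\nabla\cdot j[p].
$$

**Assumption 1.** The functions $V,W$ are smooth on $\Omega$, $W$ is even, and $\rho_0$ is a smooth positive probability density. The solution $\widehat p$ of (1) is then smooth and positive for all $t\ge0$. We fix $T>0$ and a number $\Lambda$ with $2/\Lambda\le\widehat p_t\le\Lambda/2$ for $t\in[0,T]$.

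This assumption holds throughout. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,V,W,\rho_0,T,\Lambda$. So do a large constant $M_0$ and a small constant $h_0\le M_0^{-2}$.

For a mean-zero perturbation $e$ we have

$$
j[\widehat p_t+e]-j[\widehat p_t]=-\nabla e-Z,\qquad \mathcal L(\widehat p_t+e)-\mathcal L(\widehat p_t)=\Delta e+\nabla\cdot Z, \tag{2}
$$

where

$$
Z=Z(t,e)=e\,\nabla\big(V+W*(\widehat p_t+e)\big)+\widehat p_t\,\nabla W*e .
$$

### 2.2 The path loss and its worst-case errors

Let $\Delta t=T/K$, $t_k=k\Delta t$ and $h=\Delta t/2$. Call a map $F:\mathbb R^d\to\mathbb R^d$ *equivariant* if $F-\mathrm{Id}$ is periodic. A *flow* is a sequence $\Phi=(\Phi_0,\dots,\Phi_K)$ of smooth equivariant diffeomorphisms with $\Phi_0=\mathrm{Id}$. Its layers are the maps $\Phi_k\circ\Phi_{k-1}^{-1}$.

Draw $z\in Q$ with density $\rho_0$. Set $X_k=\Phi_k(z)$, let $p_k$ be the density of $\bar X_k$, and set $U_k=\mathcal V[p_k](X_k)$. The population form of the loss in [10] is

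$$
J^K[\Phi]=\Delta t\sum_{k=1}^K\mathbb E|R_k|^2,\qquad R_k=\frac{X_k-X_{k-1}}{\Delta t}-\frac{U_k+U_{k-1}}2 . \tag{3}
$$

Let $\mathcal A_K(M)$ be the set of flows with

$$
\Lambda^{-1}\le p_k\le\Lambda,\qquad |\nabla\log p_k|\le M\qquad(0\le k\le K).
$$

These are the bounds that [10] assumes for the generated density. Define

$$
\mathcal E_{\mathcal W}(h,M)=\lim_{\eta\downarrow0}\ \sup\Big\{\max_k \mathrm d_{\mathcal W}(p_k,\widehat p_{t_k}):\ \Phi\in\mathcal A_K(M),\ J^K[\Phi]\le\eta\Big\},
$$

where $\mathrm d_{\mathcal W}$ is the 2-Wasserstein distance. This is the error that can remain however small the loss is made.

Define $\mathcal E_{\rm KL}$ and $\mathcal E_{\rm traj}$ in the same way, using $D_{\rm KL}(p_k\|\widehat p_{t_k})$ and $\mathbb E\,\mathrm{dist}_\Omega(\Phi_k(z),X^*(t_k,z))$ respectively. Here $X^*$ is the exact characteristic flow of $\mathcal V[\widehat p_t]$. All three errors are nondecreasing in $M$.

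### 2.3 Notation and standard tools

Fourier coefficients are written $f_\omega$, $\omega\in\mathbb Z^d$. We use

$$
\|f\|_A=\sum_\omega|f_\omega|,\qquad \|f\|_{H^s}^2=\sum_{\omega\ne0}|\omega|^{2s}|f_\omega|^2 .
$$

For densities $p,q$ with values in $[\Lambda^{-1},\Lambda]$,

$$
\mathrm d_{\mathcal W}(p,q)\asymp\|p-q\|_{H^{-1}},\qquad D_{\rm KL}(p\|q)\asymp\|p-q\|_{L^2}^2 . \tag{4}
$$

The first comparison is in [11, 13]. The second follows from Taylor's formula. We also use three published facts.

* **(F1)** Any two smooth positive densities on $\Omega$ are related by pushforward under a smooth equivariant diffeomorphism [12].
* **(F2)** If $d\ge2$, every measure-preserving Borel map $Q\to Q$ is an $L^2$ limit of smooth volume-preserving diffeomorphisms of $Q$ that equal the identity near the boundary [3].
* **(F3)** For smooth periodic $\varphi$, one has $|\varphi(x)-\varphi(x')|\le C_d|x-x'|\,(\mathcal M|\nabla\varphi|(x)+\mathcal M|\nabla\varphi|(x'))$; see [8]. Here $\mathcal M$ is the Hardy–Littlewood maximal operator, which is bounded on $L^2(\Omega)$.

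## 3. The Accuracy Guaranteed by the Path Loss

### 3.1 Matching upper and lower bounds

Put

$$
\theta=\min\{1,h^2M^3\},\qquad \mathcal R(h,M)=\min\{1,h^{4/3}M^{5/3}\}+\theta\sqrt{1+\log(1/\theta)} .
$$

**Theorem 1 (Error bound in terms of the trained loss).** *Let $d\ge1$, $M\ge M_0$ and $h\le h_0$. Under Assumption 1, every $\Phi\in\mathcal A_K(M)$ satisfies*

$$
\max_k\mathrm d_{\mathcal W}(p_k,\widehat p_{t_k})\lesssim J^K[\Phi]^{1/2}+\mathcal R(h,M).
$$

*If also $hM^2\le1$, then*

$$
\max_kD_{\rm KL}(p_k\|\widehat p_{t_k})\lesssim (h^2M)^{-2/3}J^K[\Phi]+(hM^2)^{4/3}.
$$

*Proof.* See Appendix A.1. ∎

The main result says that in several dimensions the loss-independent terms are optimal, including the logarithm.

**Theorem 2 (Exact worst-case errors).** *Let $d\ge2$, $M\ge M_0$ and $h\le h_0$. Under Assumption 1,*

$$
\mathcal E_{\mathcal W}(h,M)\asymp\mathcal R(h,M),\qquad \mathcal E_{\rm KL}(h,M)\asymp\min\{1,hM^2\}^{4/3},\qquad \mathcal E_{\rm traj}(h,M)\asymp1 .
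$$

*Proof.* See Section 5.5. ∎

There are three regimes.

| Score bound | $\mathcal E_{\mathcal W}$ | $\mathcal E_{\rm KL}$ |
|---|---|---|
| $M_0\le M\le h^{-1/2}$ | $h^{4/3}M^{5/3}+\theta\sqrt{1+\log(1/\theta)}$ | $h^{4/3}M^{8/3}$ |
| $h^{-1/2}\le M\le h^{-2/3}$ | $\theta\sqrt{1+\log(1/\theta)}$ | $1$ |
| $M\ge h^{-2/3}$ | $1$ | $1$ |

At the last threshold the loss ceases to identify the equation.

**Theorem 3 (Every smooth path has arbitrarily small loss).** *Let $d\ge2$ and let Assumption 1 hold. Let $\rho(t,x)$ be any smooth positive path of probability densities on $[0,T]\times\Omega$ with $\rho(0)=\rho_0$. There are $C_\rho,h_\rho>0$ such that for every $h\le h_\rho$ and every $\eta>0$, some flow satisfies*

$$
J^K[\Phi]\le\eta,\qquad \max_k\|p_k-\rho(t_k)\|_\infty\le\eta,\qquad \max_k\|\nabla\log p_k\|_\infty\le C_\rho h^{-2/3}.
$$

*Proof.* See Section 5.1. ∎

The path may stand still, or increase the free energy. By Theorem 1, with $\Lambda$ large enough to accommodate $\rho$, scores of size $o(h^{-2/3})$ allow only $\rho=\widehat p$.

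### 3.2 The role of the hypotheses

The restriction $d\ge2$ is necessary. On the circle the entropy is convex in the transport map, and the classical stability argument for monotone operators applies.

**Proposition 4 (One dimension).** *Let $d=1$ and $h\le h_0$. Under Assumption 1, every flow satisfies*

$$
\max_k\|\Phi_k-X^*(t_k,\cdot)\|_{L^2(\rho_0)}\lesssim J^K[\Phi]^{1/2}+h^2 .
$$

*Proof.* See Appendix A.2. ∎

**Remark 1 (Sampling).** Let $J_n^K$ be the empirical loss of [10] on $n$ fresh independent samples. Only the interaction force is estimated from the batch, and its mean square error is $O(1/n)$ uniformly in $\Phi$. Hence $\mathbb EJ_n^K\le2J^K+O(1/n)$, and $\mathbb EJ_n^K=J^K$ when $W=0$. Validation on fresh samples therefore also assigns a small expected loss to our examples.

**Remark 2 (Architectures).** We impose no bound on the derivatives of the layers, and our constructions use arbitrarily fine scales. We do not claim that a fixed network contains these flows or that training finds them. Theorem 2 shows that a better guarantee must use information beyond the loss and the density and score bounds.

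## 4. Generalized Flows

### 4.1 Relaxation of the loss

Fine oscillations of the score let nearby particles have different velocities. In the limit, only the conditional mean of the velocity is determined by the density.

**Definition.** A *generalized flow* with smooth positive densities $(p_k)_{k=0}^K$ and speed bound $B$ is a family of bounded random vectors $(X_k,U_k)_{k=0}^K$ in $\mathbb R^d\times\mathbb R^d$ such that:

1. $X_0\in Q$ has density $p_0=\rho_0$, and $U_0=\mathcal V[\rho_0](X_0)$;
2. $\bar X_k$ has density $p_k$, $|U_k|\le B$, and $\mathbb E[U_k\mid\bar X_k]=\mathcal V[p_k](X_k)$;
3. $X_k-hU_k=X_{k-1}+hU_{k-1}$ for $k\ge1$.

Condition 3 says that $R_k=0$.

**Proposition 5 (Realization by diffeomorphisms).** *Let $d\ge2$. For every generalized flow there are flows $\Phi^n$, with the same $K$ and with densities $p_k^n$, such that*

$$
J^K[\Phi^n]\to0,\qquad \|p_k^n-p_k\|_\infty\to0,\qquad \limsup_n\|\mathcal V[p_k^n]\|_\infty\le3B .
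$$

*Moreover, $(\Phi_k^n(z))_{k=0}^K$ converges in law to $(X_k)_{k=0}^K$.*

*Proof.* See Appendix A.3. ∎

### 4.2 A criterion on densities

We build generalized flows by prescribing both the density $p_k$ of $X_k$ and the density $q_k$ of the half-step position $X_k+hU_k$. The first half-step is forced:

$$
q_0=(\mathrm{Id}+h\mathcal V[\rho_0])_\#\rho_0=\rho_0+h\mathcal L(\rho_0)+O(h^2). \tag{5}
$$

For $h\le h_0$ this density is smooth, and the expansion holds in each fixed $C^r$ norm.

Given $0<\delta\le1$ and a mean-zero $f$, put

$$
[f]_r=\sum_{\omega\neq0}\frac{|f_\omega|}{\min\{1,\delta|\omega|\}^r}.
$$

Then $[f]_2\le[f]_3$ and $[f]_r\le\delta^{-r}\|f\|_A$.

**Proposition 6 (Prescribing the densities).** *There is a constant $C_d$ with the following property. Let $h\le h_0$, $c>0$, $B\ge\max\{1,\|\mathcal V[\rho_0]\|_\infty\}$ and $\delta=hB\le1$. Let $p_1,\dots,p_K\ge3c$ be smooth densities, and let $q_1,\dots,q_K$ be smooth real functions of integral one. Set*

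$$
a_k=\frac{q_k+q_{k-1}}2-p_k,\qquad b_k=\frac{q_k-q_{k-1}}2-h\mathcal L(p_k).
$$

*Suppose that for $1\le k\le K$,*

$$
\mathcal N_k:=\frac{\|j[p_k]\|_A}{B}+h\|\mathcal L(p_k)\|_A+[a_k]_2+[b_k]_3\le\frac c{C_d}. \tag{6}
$$

*Then there is a generalized flow with densities $(p_k)$ and speed bound $B$. It can be chosen so that*

$$
\mathbb E\,\mathrm{dist}_\Omega\big(X_k,X^*(t_k,X_0)\big)\ge2c\,(t_k-h)\qquad\text{whenever }0<t_k-h\le1. \tag{7}
$$

*Proof.* See Appendix A.4. ∎

The two weights have a simple meaning. At low frequencies, $a_k$ is supplied by the second conditional moment of $hU_k$, and $b_k$ by the third. A defect of size $\delta^3$ per step accumulates to $\delta^3/h=h^2B^3$, which accounts for the exponent $2/3$.

## 5. Examples

### 5.1 Arbitrary paths: proof of Theorem 3

Extend $\rho$ smoothly beyond $T$, keeping its integral equal to one. Choose

$$
p_k=\rho(t_k),\qquad q_k=\rho(t_k+h)+q_0-\rho(h). \tag{8}
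$$

Then

$$
a_k=q_0-\rho(h)+\tfrac12\big(\rho(t_k+h)-2\rho(t_k)+\rho(t_k-h)\big),
$$

$$
b_k=\tfrac12\big(\rho(t_k+h)-\rho(t_k-h)\big)-h\mathcal L(\rho(t_k)).
$$

Both are $O(h)$ in $\|\cdot\|_A$, with constants depending on $\rho$. Therefore $\mathcal N_k\le C'_\rho(B^{-1}+h+h\delta^{-3})$.

Take $c=\frac13\min\rho$ and $B=Lh^{-2/3}$, so that $h\delta^{-3}=L^{-3}$. For $L$ large and then $h$ small, Proposition 6 applies. Proposition 5 gives the required flows, because

$$
|\nabla\log p|\le|\mathcal V[p]|+C_0,\qquad C_0:=\|\nabla V\|_\infty+\|\nabla W\|_\infty .\qquad∎
$$

### 5.2 Perturbations of the exact solution

In the rest of this section $B=M/4$ and $\delta=hM/4$.

**Lemma 7.** *There is $c_1>0$ such that the following holds for $d\ge2$, $M\ge M_0$, $h\le h_0$ and $hM\le1$. Let $e_k,s_k$ be smooth real mean-zero functions with $e_0=s_0=0$. Put*

$$
D_k=\Delta e_k+\nabla\cdot Z(t_k,e_k),\qquad a_k'=\frac{s_k+s_{k-1}}2-e_k,\qquad b_k'=\frac{s_k-s_{k-1}}2-hD_k .
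$$

*Suppose that for $1\le k\le K$,*

$$
\|e_k\|_A+M^{-1}\|\nabla e_k\|_A+h\|\Delta e_k\|_A+[a_k']_2+[b_k']_3\le c_1. \tag{9}
$$

*Then $\mathcal E_{\mathcal W}\gtrsim\|e_K\|_{H^{-1}}$, $\mathcal E_{\rm KL}\gtrsim\|e_K\|_{L^2}^2$ and $\mathcal E_{\rm traj}\gtrsim1$.*

*Proof.* First use (8) with $\rho=\widehat p$. By (1), (5) and Taylor's formula, $\|a_k\|_A\lesssim h^2$ and $\|b_k\|_A\lesssim h^3$. So this choice has $\mathcal N_k\lesssim M^{-1}+h$.

Now add $e_k$ to $p_k$ and $s_k$ to $q_k$. By (2), this adds $a_k'$ to $a_k$ and $b_k'$ to $b_k$. The norm $\|\cdot\|_A$ is submultiplicative. Hence for mean-zero $e$ with $\|e\|_A\le1$,

$$
\|Z\|_A+\|\nabla\cdot Z\|_A\lesssim\|\nabla e\|_A\le\|\Delta e\|_A .
$$

The perturbed choice therefore has $\mathcal N_k\lesssim M^{-1}+h+c_1$.

For suitable $M_0,h_0,c_1$, condition (6) holds with $c=1/(3\Lambda)$, and $\Lambda^{-1}<p_k<\Lambda$. We may also assume $3M/4+C_0<M$. The flows given by Propositions 6 and 5 then lie in $\mathcal A_K(M)$ for large $n$.

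Letting $n\to\infty$ and using (4) gives the first two bounds. The third follows from (7) and convergence in law, on choosing $k$ with $\frac12\min\{1,T\}\le t_k-h\le1$. ∎

We will need one product estimate. Let $e$ have mean zero, and let one of $e,f$ be scalar and the other vector valued. Then

$$
[\nabla\cdot(ef)]_3\lesssim\|f\|_{C^{d+5}}\,[\nabla e]_3 . \tag{10}
$$

Indeed, for nonzero $\omega,\omega'\in\mathbb Z^d$, both $|\omega|/|\omega'|$ and its inverse are at most $1+|\omega-\omega'|$. Expanding the convolution gives (10) with the constant $\sum_\zeta(1+|\zeta|)^4|f_\zeta|$. In particular,

$$
[\nabla\cdot Z(t,e)]_3\lesssim[\nabla e]_3\qquad\text{if }\|e\|_A\le1. \tag{11}
$$

### 5.3 An alternating mode: the order 4/3

Assume $hM^2\le1$. The Crank–Nicolson rule multiplies a high-frequency mode by nearly $-1$ at each step. We force such a mode in resonance.

Let $N=\lfloor(h^2M)^{-1/3}\rfloor$. Then

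$$
N\ge\tfrac12h^{-1/2},\qquad hMN\le(hM^2)^{1/3}\le1,\qquad h^2MN^3\le1 .
$$

For a small constant $\sigma>0$, put $\alpha=\sigma(hMN)^2$ and choose

$$
e_k=(-1)^k\,\frac{t_k}T\,\alpha\cos(Nx_1),\qquad s_k=hD_k .
$$

Then

$$
a_k'=-e_k+\tfrac h2(D_k+D_{k-1}),\qquad b_k'=-\tfrac h2(D_k+D_{k-1}).
$$

The first three terms of (9) are bounded by $\alpha$, $\alpha N/M$ and $h\alpha N^2$. Each of these is at most $\sigma$. Also $[e_k]_2\le\alpha/(\delta N)^2=16\sigma$.

It remains to estimate $D_k+D_{k-1}$. With $f_k=\nabla(V+W*\widehat p_{t_k})$, this sum equals

$$
\Delta(e_k+e_{k-1})+\nabla\cdot\Big((e_k+e_{k-1})f_k-e_{k-1}(f_k-f_{k-1})+\sum_{i=k-1}^k(\widehat p_{t_i}+e_i)\nabla W*e_i\Big).
$$

Every term gains a factor $h$. First, $e_k+e_{k-1}=\pm(2h/T)\alpha\cos(Nx_1)$. Second, $\|f_k-f_{k-1}\|_{C^{d+5}}\lesssim h$. Third, $\nabla W*e_i$ has only the frequencies $\pm N\mathbf n_1$, and smoothness of $W$ gives $\|\nabla W*e_i\|_{C^{d+5}}\lesssim\alpha N^{-2}\lesssim h\alpha$. By (10),

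$$
h\,[D_k+D_{k-1}]_3\lesssim\frac{h^2\alpha N^2}{(\delta N)^3}\lesssim\sigma\frac{hN}M\le\sigma .
$$

Thus (9) holds for a small fixed $\sigma$. Lemma 7 yields

$$
\mathcal E_{\mathcal W}\gtrsim\frac\alpha N\asymp h^{4/3}M^{5/3},\qquad \mathcal E_{\rm KL}\gtrsim\alpha^2\asymp(hM^2)^{4/3}\qquad(hM^2\le1). \tag{12}
$$

### 5.4 A cascade of modes: the logarithm

Assume $h^2M^3\le1$, so that $\theta=h^2M^3$. We excite many frequencies, each in its own time window just before $T$.

Fix an integer $N_1$ with $N_1^2T\ge2$, and put

$$
n=1+\big\lfloor\tfrac14\log_2(1/\theta)\big\rfloor,\qquad N_i=2^{i-1}N_1\quad(1\le i\le n).
$$

Then $N_n\le N_1\theta^{-1/4}$. Since $h^2\le\theta$ and $hM=(h\theta)^{1/3}$, we have, for $h\le h_0$,

$$
\theta N_n^3\lesssim1,\qquad hN_n^2\lesssim1,\qquad \delta N_n\le1,\qquad h\theta/\delta^3=64 .
$$

Let $\chi$ be a smooth function with $\chi(r)=\exp(r)$ for $r\le\frac12$ and $\chi(r)=0$ for $r\ge1$. All its derivatives are bounded. Define

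$$
e(t,x)=\sigma\theta\sum_{i=1}^nN_i\,\chi\big(N_i^2(T-t)\big)\cos(N_ix_1),\qquad e_k=e(t_k),\quad s_k=e(t_k+h).
$$

This function vanishes for $t\le T/2$, so $e_0=s_0=0$.

The first three terms of (9) are $\lesssim\sigma\theta N_n^3\lesssim\sigma$. The $i$-th mode of $a_k'$ is a second difference in time, of size $O(\sigma\theta h^2N_i^5)$. Hence

$$
[a_k']_2\lesssim\sigma\theta N_n^3/M^2\lesssim\sigma .
$$

By Taylor's formula,

$$
b_k'=h(\partial_te-\Delta e)(t_k)-h\nabla\cdot Z(t_k,e_k)+\sum_iO(\sigma\theta h^3N_i^7)\cos(N_ix_1),
$$

where

$$
\partial_te-\Delta e=\sigma\theta\sum_iN_i^3\,(\chi-\chi')\big(N_i^2(T-t)\big)\cos(N_ix_1).
$$

The function $\chi-\chi'$ is supported in $[\frac12,1]$, and $N_{i+1}^2=4N_i^2$. So at most one term of the last sum is nonzero at any time. Together with (11), this gives

$$
[b_k']_3\lesssim\frac{\sigma h\theta}{\delta^3}\Big(1+\sum_iN_i^{-1}+\sum_ih^2N_i^4\Big)\lesssim\sigma .
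$$

Again (9) holds for a small fixed $\sigma$. Since $\|e(T)\|_{H^{-1}}=\sigma\theta\sqrt{n/2}$, Lemma 7 yields

$$
\mathcal E_{\mathcal W}\gtrsim\theta\sqrt{1+\log(1/\theta)}\qquad(h^2M^3\le1). \tag{13}
$$

### 5.5 Proof of Theorem 2

All three errors are bounded by a constant, since $\Omega$ is compact and the densities lie in $[\Lambda^{-1},\Lambda]$. Together with Theorem 1, this proves the upper bounds.

For $\mathcal E_{\mathcal W}$ and $M\le h^{-1/2}$, combine (12) and (13). If $h^{-1/2}\le M\le h^{-2/3}$, then $h^{4/3}M^{5/3}\le\theta$, so (13) suffices. For larger $M$, use monotonicity in $M$.

The lower bound on $\mathcal E_{\rm KL}$ follows from (12) and monotonicity. The lower bound on $\mathcal E_{\rm traj}$ follows from Lemma 7 with $M=M_0$ and $e_k=s_k=0$, and again monotonicity. In this last example the densities converge uniformly to the exact ones, while a fixed fraction of the particles goes astray. ∎

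## 6. Conclusion

For smooth entropic gradient flows on a torus of dimension at least two, we have determined the accuracy that the Crank–Nicolson path loss guarantees under density and score bounds. With a fixed large score bound, the Wasserstein order is $4/3$ and the particles are not controlled. With scores of order $\Delta t^{-2/3}$, the loss accepts every smooth positive path from the initial density.

The examples use oscillations of the score together with fine rearrangements of mass. A second-order guarantee must exclude them through the model class or through a further term in the objective. We have not treated unbounded domains, nonlinear diffusion or the geometric objective of [10]. It also remains open how large a network must be to represent these flows.

## Appendix A. Proofs for Sections 3 and 4

### A.1 Proof of Theorem 1

We may assume $h^2M^3\le1$. Otherwise the first claim is trivial and the second does not apply. In this proof put

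$$
\delta=2hM,\qquad N_*=\min\{(h^2M)^{-1/3},\,1/\theta\}\ge1 .
$$

For $M\ge C_0$ we have $|hU_k|\le\delta$. Also $\delta N_*\le2$: use the first entry of the minimum if $hM^2\le1$, and the second otherwise. When $hM^2\le1$, the minimum equals its first entry.

We estimate the error in $H^s$ for $s=-1$, and also for $s=0$ when $hM^2\le1$. The two targets are

$$
\Xi_{-1}=h^{4/3}M^{5/3}+\theta\sqrt{1+\log(1/\theta)}=\mathcal R(h,M),\qquad \Xi_0=(hM^2)^{2/3}.
$$

Let $\Pi$ be the Fourier projection onto $0<|\omega|\le N_*$. For dyadic $N$ with $1\le N<2N_*$, let $P_N$ project onto $N/2<|\omega|\le N$.

**Step 1: High frequencies.** The density and score bounds give $\|p_k-\widehat p_{t_k}\|_{L^2}\lesssim1$ and $\|p_k-\widehat p_{t_k}\|_{H^1}\lesssim M$. So the part of the error above frequency $N_*$ is $\lesssim\min\{M/N_*^2,1/N_*\}$ in $H^{-1}$, and $\lesssim M/N_*$ in $L^2$. In both cases,

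$$
\|(1-\Pi)(p_k-\widehat p_{t_k})\|_{H^s}\lesssim\Xi_s . \tag{14}
$$

**Step 2: The half-steps.** Let $q_k^\pm$ be the law of $X_k\pm hU_k$ on $\Omega$. Expanding the exponential gives

$$
(q_k^\pm)_\omega=\sum_{l\ge0}\frac{(\mp \mathrm i)^l}{l!}\;\omega^{\otimes l}:\big(p_k\,(h\mathcal V[p_k])^{\otimes l}\big)_\omega .
$$

Collect the even terms with $l\ge2$ in $a_k$ and the odd terms with $l\ge3$ in $\pm b_k$. Then

$$
\Pi q_k^\pm=\Pi p_k+a_k\pm\big(h\Pi\mathcal L(p_k)+b_k\big).
$$

The tensor $p_k(h\mathcal V[p_k])^{\otimes l}$ has $L^2$ norm at most $\Lambda\delta^l$. Parseval's identity and $\delta N\le4$ give

$$
\|P_Na_k\|_{L^2}\lesssim(\delta N)^2,\qquad \|P_Nb_k\|_{L^2}\lesssim(\delta N)^3 . \tag{15}
$$

**Step 3: The residual.** Let $\varphi=\Pi\varphi$ be real, and set $G(x)=\sup_{|y|\le2\delta}|\nabla\varphi(x+y)|$. The Taylor series gives $G\le\sum_l(2\delta)^l|\nabla^{l+1}\varphi|/l!$. Therefore

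$$
\|G\|_{L^2}\le \exp(2\delta N_*)\|\nabla\varphi\|_{L^2}.
$$

Put $F=G+\mathcal M|\nabla\varphi|$. If $|y-x|\le\delta$ and $|y'-x'|\le\delta$, then

$$
|\varphi(y)-\varphi(y')|\lesssim|y-y'|\,\big(F(x)+F(x')\big).
$$

For $|y-y'|\le\delta$, this holds because the segment from $y$ to $y'$ lies within $2\delta$ of $x$. Otherwise $|x-x'|\le3|y-y'|$, and we pass from $y$ to $x$ to $x'$ to $y'$, using (F3) for the middle difference.

Apply this with $x=X_k$, $y=X_k-hU_k$, $x'=X_{k-1}$ and $y'=X_{k-1}+hU_{k-1}$. Then $y-y'=\Delta t\,R_k$. Cauchy–Schwarz, the bound $p_k,p_{k-1}\le\Lambda$ and duality give

$$
\|\Pi(q_k^--q_{k-1}^+)\|_{H^{-1}}\lesssim\Delta t\,(\mathbb E|R_k|^2)^{1/2}.
$$

Let $e_k=\Pi(p_k-\widehat p_{t_k})$ and $Z_k=Z(t_k,p_k-\widehat p_{t_k})$. The exact solution satisfies the trapezoidal rule for (1) up to $O(h^3)$ in $L^2$. Subtracting and using (2),

$$
(1-h\Delta)e_k+a_k-b_k=(1+h\Delta)e_{k-1}+a_{k-1}+b_{k-1}+2h\,r_k+h\,\Pi\nabla\cdot(Z_k+Z_{k-1}), \tag{16}
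$$

where

$$
\|r_k\|_{H^s}\lesssim N_*^{s+1}(\mathbb E|R_k|^2)^{1/2}+h^2 .
$$

**Step 4: The response to $a_k$ and $b_k$.** Write $e_k=e_k'+e_k''$, where $e_0'=0$ and $e'$ solves (16) without its last two terms. At frequency $\omega$ put

$$
\lambda=h|\omega|^2,\qquad \varrho=\frac{1-\lambda}{1+\lambda}.
$$

We suppress the index $\omega$. The quantity $y_k=(1-\lambda)e_k'+a_k+b_k$ satisfies

$$
(1+\lambda)e_k'=y_{k-1}-a_k+b_k,\qquad y_k=\varrho y_{k-1}+(1-\varrho)a_k+(1+\varrho)b_k .
$$

Hence

$$
e_k'=\frac{b_k-a_k+\varrho^{k-1}(a_0+b_0)}{1+\lambda}+\frac2{(1+\lambda)^2}\sum_{i=1}^{k-1}\varrho^{k-1-i}(\lambda a_i+b_i).
$$

On the range of $P_N$, the number $\lambda$ is within a factor four of $\lambda_N=hN^2$. Since $1-|\varrho|\ge2\lambda/(1+\lambda)^2$, the suprema over this range satisfy

$$
\sum_{l\ge0}\sup|\varrho|^l\lesssim\frac{(1+\lambda_N)^2}{\lambda_N}.
$$

Using (15) and $\delta^3/h=8\theta$,

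$$
\|P_Ne_k'\|_{L^2}\lesssim(\delta N)^2+\frac{(\delta N)^3}{hN^2}\lesssim(\delta N)^2+\theta N .
$$

The dyadic blocks are orthogonal. Therefore

$$
\|e_k'\|_{H^{-1}}\lesssim\delta^2N_*+\theta\sqrt{1+\log N_*},\qquad \|e_k'\|_{L^2}\lesssim(\delta N_*)^2+\theta N_* .
$$

By the choice of $N_*$, we obtain $\|e_k'\|_{H^s}\lesssim\Xi_s$ in both cases.

**Step 5: The remaining terms.** We have $e_0''=0$ and

$$
e_k''-e_{k-1}''=h\Delta(e_k''+e_{k-1}'')+2h\,r_k+h\,\Pi\nabla\cdot(Z_k+Z_{k-1}).
$$

The fields $\nabla(V+W*p_k)$ are bounded in $C^1$, uniformly over all densities $p_k$. With (14) and Step 4, this gives

$$
\|\nabla\cdot Z_k\|_{H^{s-1}}\lesssim\|p_k-\widehat p_{t_k}\|_{H^s}\lesssim\|e_k''\|_{H^s}+\Xi_s .
$$

Take the $H^s$ inner product of the equation with $e_k''+e_{k-1}''$. The Laplacian contributes $-h\|e_k''+e_{k-1}''\|^2_{H^{s+1}}$. Young's inequality then gives

$$
\|e_k''\|_{H^s}^2-\|e_{k-1}''\|_{H^s}^2\lesssim h\big(\|e_k''\|_{H^s}^2+\|e_{k-1}''\|_{H^s}^2+\|r_k\|_{H^s}^2+\Xi_s^2\big).
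$$

Apply the discrete Grönwall inequality for $h\le h_0$, and note that $h^2\le\Xi_s$. Adding back $e'_k$ and the high frequencies, we get

$$
\max_k\|p_k-\widehat p_{t_k}\|_{H^s}\lesssim N_*^{s+1}J^K[\Phi]^{1/2}+\Xi_s .
$$

Both claims follow from (4). ∎

### A.2 Proof of Proposition 4

Norms and inner products are those of $L^2(\rho_0)$. Put

$$
X_k^*=X^*(t_k,\cdot),\qquad E_k=X_k-X_k^*,\qquad G_k=U_k-\mathcal V[\widehat p_{t_k}](X_k^*).
$$

The map $S=\Phi_k\circ(X_k^*)^{-1}$ is increasing and pushes $\widehat p_{t_k}$ to $p_k$. Integration by parts shows that the entropy contributes

$$
\int_\Omega\Big(2-S'-\frac1{S'}\Big)\widehat p_{t_k}\,dx\le0
$$

to $\langle E_k,G_k\rangle$. The forces from $V$ and $W$ are Lipschitz in $L^2(\rho_0)$. So $\langle E_k,G_k\rangle\le C\|E_k\|^2$, and for small $h$,

$$
\|E_k\|\le2\|E_k-hG_k\|,\qquad \|E_k+hG_k\|\le(1+C'h)\|E_k-hG_k\| .
$$

Finally,

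$$
E_k-hG_k=E_{k-1}+hG_{k-1}+\Delta t\,\big(R_k+O(h^2)\big),\qquad E_0=G_0=0 .
$$

Iteration and Cauchy–Schwarz give the claim. ∎

### A.3 Proof of Proposition 5

We first record the two approximation steps. The first is the standard lamination argument [9].

**Lemma 8.** *Let $\nu$ be a mean-zero probability measure supported in $\{|\xi|\le b\}$, let $O$ be an open cube, and let $\eta>0$. There is $\psi\in C_c^\infty(O)$ with $|\psi|\le\eta$ and $|\nabla\psi|\le b+\eta$, such that the law of $\nabla\psi$ at a uniform point of $O$ is within Wasserstein distance $\eta$ of $\nu$.*

*Proof.* Replacing $\nu$ by its barycenters on a fine partition, we may assume that it has finite support.

We prove a slightly more general claim by induction on the number of atoms. Let $\xi=\sum_i\alpha_i\xi_i$ be a convex combination, and let $O$ be any bounded open set. For each $\eta>0$ there is $\psi\in C_c^\infty(O)$ with $|\psi|\le\eta$ such that:

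* $\xi+\nabla\psi$ stays within $\eta$ of the convex hull of the $\xi_i$;
* $\xi+\nabla\psi=\xi_i$ on disjoint open sets $O_i$ of volume at least $(\alpha_i-\eta)|O|$.

For two atoms, take

$$
\psi(x)=n^{-1}\zeta(x)\,\tau\big(n(\xi_1-\xi_2)\cdot x\big)
$$

with $n$ large. Here $\zeta$ is a cutoff with values in $[0,1]$, equal to one on most of $O$. The function $\tau$ is a smoothed periodic sawtooth with $-\alpha_1\le\tau'\le\alpha_2$. Its slope equals $\alpha_2$ and $-\alpha_1$ on fractions of the period close to $\alpha_1$ and $\alpha_2$ respectively.

For more atoms, first split $\xi$ between $\xi_1$ and the barycenter of the others. Then apply the induction hypothesis on the open set where that barycenter is attained. Taking the tolerances small enough proves the claim and the lemma. ∎

The second step extends (F2) to maps that wind around the torus. We need this because the increments in (3) are taken in $\mathbb R^d$.

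**Lemma 9.** *Let $d\ge2$, and let $S:Q\to\mathbb R^d$ be bounded and measurable. Suppose that $\bar S$ pushes $\rho_0$ to a smooth positive density $p$. Then $S$ is an $L^2(Q)$ limit of smooth equivariant diffeomorphisms that push $\rho_0$ to $p$.*

*Proof.* Extend $S$ equivariantly. By (F1), composing on both sides reduces the problem to $\rho_0=p=1$.

On $Q$ write $S=S_0+\gamma$, where $S_0:Q\to Q$ preserves measure and $\gamma$ takes finitely many values in $2\pi\mathbb Z^d$. By (F2), $S_0$ is the $L^2$ limit of volume-preserving equivariant diffeomorphisms $F_n$ that preserve $Q$.

We claim that there are volume-preserving equivariant diffeomorphisms $G_n$, with uniformly bounded displacement, that equal $\mathrm{Id}+\gamma$ on $Q$ outside sets of measure tending to zero. By composing finitely many such maps, it suffices to treat $\gamma=\pm2\pi\mathbf n_i\mathbf 1_E$ for a measurable $E\subset Q$.

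Choose $l\ne i$. There is a measure-preserving map of $Q$ that sends $E$ into a slab $\{x_l<a\}$ of the same measure, and sends the complement into the complement, up to null sets. Approximate it by a diffeomorphism $F$ from (F2).

Let $\chi$ be a smooth periodic function with values in $[0,1]$, equal to $\mathbf 1_{[0,a)}$ on most of $[0,2\pi)$. Define the shear

$$
H(x)=x\pm2\pi\chi(x_l)\mathbf n_i .
$$

The map $F^{-1}\circ H\circ F$ preserves volume and has displacement at most $2\,\mathrm{diam}\,Q+2\pi$. By equivariance, it equals $x+\gamma(x)$ wherever $\chi(F(x)_l)=\mathbf 1_E(x)$. This holds outside a set of arbitrarily small measure, which proves the claim.

The maps $F_n\circ G_n$ are uniformly bounded on $Q$. They equal $F_n+\gamma$ outside the exceptional sets, so they converge to $S$ in $L^2$. ∎

*Proof of Proposition 5.*

**Step 1: Oscillating scores.** Fix $k\ge1$ and put $\xi=U_k-\mathcal V[p_k](X_k)$. Condition 2 gives

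$$
|\mathcal V[p_k]|\le B,\qquad |\xi|\le2B,\qquad \mathbb E[\xi\mid\bar X_k]=0 .
$$

Divide $\Omega$ into $n^d$ equal cubes. On each cube $O$, apply Lemma 8 with $\eta=1/n$ to the law of $\xi$ given $\bar X_k\in O$. Let $\psi_n$ be the sum of the resulting functions, and let $p_k^n$ be the density proportional to $p_k\exp(-\psi_n)$.

Then $p_k^n\to p_k$ uniformly, and

$$
\mathcal V[p_k^n]=\mathcal V[p_k]+\nabla\psi_n+o(1)
$$

uniformly. This gives the bound $3B$. Testing cube by cube against Lipschitz functions shows that the law of $(x,\mathcal V[p_k^n](x))$ under $p_k^n$ converges weakly to the law of $(\bar X_k,U_k)$. All these laws live on one compact set, so the convergence also holds in $\mathrm d_{\mathcal W}$.

Glue optimal couplings to the original process, one for each $k$, and choose the lifts to $\mathbb R^d$ nearest to $X_k$. We obtain bounded random vectors $X_k^n$ with $\bar X_k^n\sim p_k^n$ and

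$$
X_k^n\to X_k,\qquad \mathcal V[p_k^n](X_k^n)\to U_k\qquad\text{in }L^2 .
$$

Put $X_0^n=X_0$ and $p_0^n=\rho_0$. By condition 3, the expression (3), evaluated on this process, tends to zero.

**Step 2: Deterministic maps.** Fix $n$. The fields $\mathcal V[p_k^n]$ are now fixed Lipschitz functions. So the expression (3) is continuous in the law of the path $(X_0^n,\dots,X_K^n)$ with respect to $\mathrm d_{\mathcal W}$.

Divide $Q$ into small cubes. Since $\rho_0$ has no atoms, on each cube $O$ there is a Borel map $(S_1,\dots,S_K)$ that pushes the normalized restriction of $\rho_0$ to the law of $(X_1^n,\dots,X_K^n)$ given $X_0\in O$. The law of $(z,S_1(z),\dots,S_K(z))$ is then within one cube diameter of the law of the path. Each $S_k$ is bounded, and $\bar S_k$ pushes $\rho_0$ to $p_k^n$.

By Lemma 9, each $S_k$ can be approximated in $L^2$ by a smooth equivariant diffeomorphism whose density is exactly $p_k^n$. Taking both approximations fine enough for each $n$ gives the flows $\Phi^n$. ∎

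### A.4 Proof of Proposition 6

Let $\kappa$ be the uniform probability measure on the closed unit ball $\mathbb B\subset\mathbb R^d$.

**Lemma 10.** *Let $0<\delta\le1$. Let $a,b$ be smooth real mean-zero functions on $\Omega$, and let $m$ be a smooth real vector field. There is a continuous real function $g$ on $\Omega\times\mathbb B$ such that*

$$
\int g(x,w)\,d\kappa(w)=0,\qquad \delta\int w\,g(x,w)\,d\kappa(w)=m(x),
$$

$$
\int g(x\mp\delta w,w)\,d\kappa(w)=a(x)\pm\big(b-\nabla\cdot m\big)(x),
$$

*and*

$$
\|g\|_\infty\le C_d\big(\delta^{-1}\|m\|_A+\|\nabla\cdot m\|_A+[a]_2+[b]_3\big).
$$

*Proof.* Write $g=\sum_\omega g_\omega(w)\exp(\mathrm i\omega\cdot x)$ and $\vartheta=\delta\omega$. The conditions become

$$
\int g_\omega\,d\kappa=0,\qquad \int w\,g_\omega\,d\kappa=\frac{m_\omega}\delta,
$$

$$
\int\cos(\vartheta\cdot w)\,g_\omega\,d\kappa=a_\omega,\qquad \int\sin(\vartheta\cdot w)\,g_\omega\,d\kappa=\mathrm ib_\omega+\omega\cdot m_\omega .
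$$

For $\omega=0$, a linear function of $w$ solves them.

For $|\vartheta|\ge1$, the functions $1,w_1,\dots,w_d,\cos(\vartheta\cdot w),\sin(\vartheta\cdot w)$ are linearly independent. Their Gram matrix in $L^2(\kappa)$ is continuous in $\vartheta$. By the Riemann–Lebesgue lemma, it tends to a positive diagonal matrix as $|\vartheta|\to\infty$. Its inverse is therefore uniformly bounded.

For $0<|\vartheta|<1$, replace the last two functions by

$$
\frac{\cos(\vartheta\cdot w)-1}{|\vartheta|^2},\qquad \frac{\sin(\vartheta\cdot w)-\vartheta\cdot w}{|\vartheta|^3}.
$$

The corresponding moments are $a_\omega/|\vartheta|^2$ and $\mathrm ib_\omega/|\vartheta|^3$. Write $\vartheta=r\mathbf v$ with $|\mathbf v|=1$. The two functions extend continuously to $r=0$, with values $-(\mathbf v\cdot w)^2/2$ and $-(\mathbf v\cdot w)^3/6$. The full family is linearly independent for every $(r,\mathbf v)\in[0,1]\times S^{d-1}$. By compactness, the inverse Gram matrices are again uniformly bounded.

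In each case choose $g_\omega$ in the span of the listed functions, which are uniformly bounded on $\mathbb B$. Then $\|g_\omega\|_\infty$ is at most a dimensional constant times the size of the prescribed moments. Sum over $\omega$ and take the real part. ∎

*Proof of Proposition 6.*

**Step 1: One time level.** Apply Lemma 10 to $a_k$, $b_k$ and $m=h\,j[p_k]$. By (6), the resulting function satisfies $|g_k|\le c$.

Define a measure $\mu_k$ on triples $(x,u,\ell)\in\Omega\times\mathbb R^d\times\{-1,0,1\}$ as the sum of the following nonnegative parts:

* for each of $\ell=\pm1$, density $c$ in $x$, with $u=\ell\,\mathbf n_1$;
* for $\ell=0$, density $p_k-3c$ in $x$, with $u=0$;
* for $\ell=0$, the image of $(c+g_k(x,w))\,dx\,d\kappa(w)$ under $u=Bw$.

Its $x$-marginal is $p_k$, and $|u|\le B$. Its momentum density is $Bm/\delta=j[p_k]$, so the conditional mean of $u$ given $x$ is $\mathcal V[p_k](x)$.

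On each of the labels $\pm1$, the points $x\pm hu$ have density $c$. On the label $0$, they have density

$$
p_k-2c+a_k\pm\big(b_k+h\mathcal L(p_k)\big).
$$

This equals $q_k-2c$ for the plus sign and $q_{k-1}-2c$ for the minus sign. Hence the law of $(x+hu,\ell)$ under $\mu_k$ is the law of $(x-hu,\ell)$ under $\mu_{k+1}$. The case $k=1$ also shows that $q_0\ge2c$.

**Step 2: Gluing the levels.** Draw $X_0\sim\rho_0$, and put $U_0=\mathcal V[\rho_0](X_0)$ and $Y_0=X_0+hU_0$. Given $X_0$, choose each of the labels $\ell=\pm1$ with probability $c/q_0(\bar Y_0)$, and otherwise choose $\ell=0$. The label then stays fixed.

Recursively, draw $U_k$ from the conditional law of $u$ under $\mu_k$, given that $x-hu=\bar Y_{k-1}$ and given the label. Set

$$
X_k=Y_{k-1}+hU_k,\qquad Y_k=X_k+hU_k .
$$

By Step 1 and induction, $(\bar X_k,U_k,\ell)$ has law $\mu_k$. This is a generalized flow with the required densities and speed bound.

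**Step 3: The two streams.** On the events $\ell=\pm1$,

$$
X_k=Y_0\pm(t_k-h)\mathbf n_1\qquad(k\ge1).
$$

Each event has probability $c$, and $X_0$ has the same conditional law on both. If $0<t_k-h\le1$, the two positions are at distance $2(t_k-h)$ in $\Omega$. Their distances to $X^*(t_k,X_0)$ therefore sum to at least $2(t_k-h)$. Taking expectations gives (7). ∎
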